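# ALMOST EVERYWHERE STABILITY OF PSEUDOMONOTONE EQUILIBRIUM PROBLEMS IN $\mathbb R^n$ UNDER AFFINE PERTURBATIONS OF THE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider equilibrium problems in $\mathbb R^n$ whose convex constraints are perturbed by an affine map. The bifunction is real valued, pseudomonotone, upper semicontinuous in its first argument, and convex and lower semicontinuous in its second. For almost every perturbation with a nonempty bounded feasible set, a further perturbation of size $h$ moves the solution nearest to a given point by $o(h^{1/2})$. This estimate is optimal, whereas for monotone bifunctions that solution is differentiable almost everywhere. At almost every such perturbation for which no unconstrained equilibrium is feasible, the solution is unique, an error bound holds, and all exact proximal trajectories with bounded parameters converge linearly. Constant perturbations do not suffice for stability, which disproves an assertion of Dinh, Hung and Muu. The proofs interpret pseudomonotonicity as an intrinsic Lipschitz condition in a Heisenberg group and apply Vittone's Rademacher theorem. They also yield an analogue of Mignot's differentiability theorem for arbitrary pseudomonotone operators on $\mathbb R^n$.

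**Keywords**: Pseudomonotone equilibrium problem, bilevel optimization, generic stability, error bound, proximal point method, Heisenberg group.
**Mathematics Subject Classifications**: 49J40, 90C31, 47H05, 53C17.

# 1 INTRODUCTION

All spaces in this paper are Euclidean, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Matrices carry the Frobenius norm. The words *null* and *almost every* refer to Lebesgue measure. Given a closed convex set $C\subset\mathbb R^n$ and a bifunction $f$ with $f(x,x)=0$, the equilibrium problem is

$$\text{Find } x\in C:\ f(x,y)\ge0\quad\forall y\in C. \qquad (EP)$$

We denote its solution set by $S(C,f)$. The problem covers minimization, variational inequalities and Nash equilibria [4]. Its solutions need not be unique, nor stable under changes of the data.

For pseudomonotone $f$ the solution set is convex. Dinh, Hung and Muu [6] proposed to regularize (EP) by choosing a guess $x^g$ and solving the bilevel problem

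$$\min\{\|x-x^g\|^2:\ x\in S(C,f)\}. \qquad (BO)$$

Following [15], they consider feasible sets $\{x:(x,t)\in K\}$, where $K\subset\mathbb R^n\times\mathbb R^m$ is closed and convex. They assert in [6, Section 5] that the solution of (BO) is continuous in $t$. However, Berge's theorem, to which they appeal, also requires lower semicontinuity of the solution mapping. We show in Proposition 5.1 that every selection of solutions can be discontinuous at almost every $t$ in an interval. It therefore remains to decide in what sense (BO) is a stable problem.

We answer this question by replacing the constant $t$ with an affine map $\theta(x)=Ax+t$, identified with $(A,t)\in\mathbb R^{m(n+1)}$. Put

$$C(\theta):=\{x:\ (x,\theta(x))\in K\}. \tag{1}$$

The choice $K=\mathbb R^n\times\mathbb R^m_-$ gives all polyhedra with $m$ inequalities. The choice $K=\{(x,w):g_i(x)+w_i\le0,\ i=1,\dots,m\}$ adds affine terms to convex constraints $g_i(x)\le 0$.

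Earlier stability results are of three kinds.

- Berge-type theorems give upper semicontinuity of solution mappings [5, 15]. Fort's theorem [9] then gives continuity on a residual set, which may be null, and provides no modulus.
- Hölder estimates are available under strong monotonicity or strong pseudomonotonicity [2, 20].
- Almost everywhere results are known for smooth [18], semialgebraic [7] and convex [8, 16] optimization. For monotone operators they follow from Mignot's theorem [13], which states that such operators are differentiable almost everywhere.

The arguments of the third kind commonly add a linear term to the objective or a constant to the operator. That operation does not preserve pseudomonotonicity. For pseudomonotone operators, Hadjisavvas [11] obtained continuity and generic single-valuedness up to positive rescaling.

We prove three results. The second and third assume (A1)–(A3) of Section 3 and a nonempty bounded feasible set. They require no smoothness and no strong form of pseudomonotonicity.

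1. The direction of any pseudomonotone operator on $\mathbb R^n$ is, at almost every point where it is defined, differentiable along the orthogonal hyperplane. Across that hyperplane its increments are $o(h^{1/2})$ (Theorem 2.1).
2. For almost every $\theta$, the solution of (BO) changes by $o(\|\delta\|^{1/2})$ when $\theta$ is replaced by $\theta+\delta$. If $f$ is monotone, this solution is differentiable at almost every $\theta$ (Theorem 3.1).
3. For almost every $\theta$ at which no unconstrained equilibrium is feasible, the solution is unique and satisfies an error bound. Consequently all exact proximal trajectories with bounded parameters converge linearly (Theorem 4.1 and Corollary 4.1).

The estimate $o(h^{1/2})$ in the first two results cannot be improved (Proposition 5.2).

Our plan is that of Mignot's proof, as presented in [1]. There, Minty's change of variables [14] turns a monotone operator into a Lipschitz graph, and one applies the theorems of Rademacher and Sard. The new observation is that the corresponding object for a pseudomonotone operator is an *intrinsic Lipschitz graph* in a Heisenberg group, in the sense of Franchi, Serapioni and Serra Cassano [10]. The same holds locally for the primal-dual solutions of the problems with feasible sets (1). We are not aware of an earlier use of this connection. The one deep result that we quote is Vittone's Rademacher theorem for such graphs [19].

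Section 2 contains the differentiability theory. Section 3 applies it to (BO), and Section 4 to the proximal point method. Section 5 gives the two counterexamples.

# 2 DIFFERENTIABILITY OF PSEUDOMONOTONE OPERATORS

**Definition 2.1.** A bifunction $f$ is *monotone* on $X$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in X$. It is *pseudomonotone* on $X$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in X$. A set-valued operator $T$ on $\mathbb R^n$ is *pseudomonotone* if

$$v\in T(x),\quad v'\in T(x'),\quad \langle v,x'-x\rangle\ge0\ \Longrightarrow\ \langle v',x'-x\rangle\ge0 .$$

Let $k\ge1$. For two points $q=(\xi,s,p)$ and $q'=(\xi',s',p')$ of $\mathbb R^k\times\mathbb R\times\mathbb R^k$ we write $\Delta\xi=\xi'-\xi$, and likewise for other variables. We set

$$\alpha:=\Delta s+\langle p,\Delta\xi\rangle,\qquad \beta:=\Delta s+\tfrac12\langle p+p',\Delta\xi\rangle,\qquad \varrho:=\|\Delta\xi\|+\|\Delta p\|+|\beta|^{1/2}.$$

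Since $\beta-\alpha=\frac12\langle\Delta p,\Delta\xi\rangle$, we have $|\alpha|\le\varrho^2$, and $\varrho$ is comparable to $\|\Delta\xi\|+\|\Delta p\|+|\alpha|^{1/2}$.

A term is $o(r)$ if, for each $\varepsilon>0$, its norm is at most $\varepsilon r$ on some neighbourhood of the limit point. This includes the points of that neighbourhood where $r=0$.

**Proposition 2.1.** (Vittone [19]). *Let $\Gamma\subset\mathbb R^k\times\mathbb R\times\mathbb R^k$ satisfy, for some $\kappa>0$,*

$$\|\Delta p\|\le\kappa\big(\|\Delta\xi\|+|\alpha|^{1/2}\big)\quad\forall q,q'\in\Gamma. \tag{2}$$

*Then there is a null set $N\subset\mathbb R^k\times\mathbb R$ such that, for each $q\in\Gamma$ with $(\xi,s)\notin N$, some $k\times k$ matrix $M$ satisfies*

$$\Delta p=M\Delta\xi+o\big(\|\Delta\xi\|+|\alpha|^{1/2}\big)\quad\text{as } q'\to q,\ q'\in\Gamma. \tag{3}$$

We explain how this statement is read from [19]. The Heisenberg group $\mathbb H^k$ has the product

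$$(\xi,p,\tau)(\xi',p',\tau')=\big(\xi+\xi',\ p+p',\ \tau+\tau'+\tfrac12\langle\xi,p'\rangle-\tfrac12\langle p,\xi'\rangle\big).$$

It splits into the subgroups $\mathbb W=\{(\xi,0,s)\}$ and $\mathbb V=\{(0,p,0)\}$. Identify $q$ with $(\xi,0,s)(0,p,0)$. Then $q^{-1}q'=(\Delta\xi,0,\alpha)(0,\Delta p,0)$. Thus (2) says that $\Gamma$ is the graph of an intrinsic Lipschitz map from a subset of $\mathbb W$ to $\mathbb V$, and (3) expresses intrinsic differentiability. The extension theorem of [19] extends the map to $\mathbb W$. The Rademacher theorem of [19], valid in $\mathbb H^k$ for all codimensions up to and including $k$, then gives (3).

We need the same conclusion for sets that satisfy (2) only after a change of variables.

**Lemma 2.1.** *The conclusion of Proposition 2.1 remains true if (2) is replaced by*

$$\|\Delta p\|\le\kappa\big(\|\Delta\xi-\Sigma\Delta p\|+|\beta|^{1/2}\big)\quad\forall q,q'\in\Gamma, \tag{4}$$

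*where $\Sigma$ is a fixed symmetric matrix.*

*Proof.* The constants $\kappa_i$ below depend only on $\kappa$, $\Sigma$ and $k$.

*Step 1: Change of variables.* Put

$$\tilde\xi=\xi-\Sigma p,\qquad \tilde s=s+\tfrac12\langle\Sigma p,p\rangle,\qquad \tilde\alpha=\Delta\tilde s+\langle p,\Delta\tilde\xi\rangle .$$

By the symmetry of $\Sigma$, we have $\Delta\tilde s+\frac12\langle p+p',\Delta\tilde\xi\rangle=\beta$. Hence $\beta=\tilde\alpha+\frac12\langle\Delta p,\Delta\tilde\xi\rangle$, and

$$\kappa|\beta|^{1/2}\le\kappa|\tilde\alpha|^{1/2}+\tfrac12\|\Delta p\|+\tfrac14\kappa^2\|\Delta\tilde\xi\| .$$

Substituting in (4) and absorbing $\frac12\|\Delta p\|$, we find

$$\|\Delta p\|\le\varrho\le\kappa_1\big(\|\Delta\tilde\xi\|+|\tilde\alpha|^{1/2}\big)\le\kappa_2\varrho . \tag{5}$$

So Proposition 2.1 applies in the variables $(\tilde\xi,\tilde s,p)$. Let $\Gamma_0$ consist of the points of $\Gamma$ whose coordinates $(\tilde\xi,\tilde s)$ lie in its exceptional null set. For each $q\in\Gamma\setminus\Gamma_0$ choose a matrix $\tilde M$ with $\Delta p=\tilde M\Delta\tilde\xi+o(\varrho)$. Then

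$$\Delta\xi=(I+\Sigma\tilde M)\Delta\tilde\xi+o(\varrho). \tag{6}$$

Let $\Gamma_1$ consist of the points of $\Gamma\setminus\Gamma_0$ at which $I+\Sigma\tilde M$ is singular.

If $q\notin\Gamma_0\cup\Gamma_1$, then $\Delta p=M\Delta\xi+o(\varrho)$ with $M=\tilde M(I+\Sigma\tilde M)^{-1}$. It follows that $\varrho=O(\|\Delta\xi\|+|\alpha|^{1/2})$ near $q$, and (3) holds. It remains to prove that $\pi(\Gamma_0)$ and $\pi(\Gamma_1)$ are null, where $\pi(q)=(\xi,s)$.

*Step 2: A covering property.* For $q\in\Gamma$ and $r>0$ define

$$B(q,r)=\{q'\in\Gamma:\varrho(q,q')\le r\},$$

$$Q(q,r)=\{(\hat\xi,\hat s):\ \|\hat\xi-\tilde\xi\|\le r,\ \ |\hat s-\tilde s+\langle p,\hat\xi-\tilde\xi\rangle|\le r^2\}.$$

The box $Q(q,r)$ has volume $\omega_kr^{k+2}$, with $\omega_k$ depending only on $k$. It shrinks to $(\tilde\xi,\tilde s)$ as $r\to0$.

Suppose that $Q(q,r)$ and $Q(q',r')$ have a common point $(\hat\xi,\hat s)$ and that $r'\le2r$. Then $\|\Delta\tilde\xi\|\le3r$. Subtracting the second conditions in the definitions of the two boxes gives

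$$|\tilde\alpha-\langle\Delta p,\hat\xi-\tilde\xi'\rangle|\le5r^2 .$$

Thus $|\tilde\alpha|\le5r^2+2r\varrho$, and (5) implies $\varrho(q,q')\le\kappa_3r$.

Now let $G\subset\Gamma$, and let radii $r_q\in(0,1]$ be given such that $Q(q,r_q)\subset U$ for all $q\in G$, where $U$ is open. Select maximal disjoint families of these boxes successively in the dyadic classes of radii, as in Vitali's lemma. We obtain countably many disjoint boxes $Q(q_i,r_i)$ such that each $Q(q,r_q)$ meets one with $r_q\le2r_i$. Therefore

$$G\subset\bigcup_iB(q_i,\kappa_3r_i),\qquad \omega_k\sum_ir_i^{k+2}\le|U| . \tag{7}$$

*Step 3: The exceptional sets.* Let $|\cdot|$ denote outer measure. On $B(q,r)$ we have $\|\Delta\xi\|\le r$ and $|\alpha|\le r^2$. Hence $|\pi(B(q,r))|\le\omega_kr^{k+2}$. For $G=\Gamma_0$ the set $U$ can have arbitrarily small measure, so (7) shows that $\pi(\Gamma_0)$ is null.

If $q\in\Gamma_1$, then by (6) the vectors $\Delta\xi$ arising from $B(q,r)$ lie within distance $o(r)$ of a proper subspace. Consequently $|\pi(B(q,r))|=o(r^{k+2})$. Fix a bounded open set $U$ and $\varepsilon>0$, and let $G=\{q\in\Gamma_1:(\tilde\xi,\tilde s)\in U\}$. Choose $r_q\le 1$ so small that $Q(q,r_q)\subset U$ and $|\pi(B(q,\kappa_3r_q))|\le\varepsilon\omega_kr_q^{k+2}$. By (7), $|\pi(G)|\le\varepsilon|U|$. Since $\varepsilon$ and $U$ are arbitrary, $\pi(\Gamma_1)$ is null. □

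We shall also use the Euclidean special case, which is a form of Mignot's theorem.

**Corollary 2.1.** *Let $\Sigma$ be symmetric, and let $\Gamma'\subset\mathbb R^k\times\mathbb R^k$ satisfy $\|\Delta p\|\le\kappa\|\Delta\xi-\Sigma\Delta p\|$ for all pairs of its points. Then, for almost every $\xi$ and every $p$ with $(\xi,p)\in\Gamma'$, some matrix $M$ satisfies $\Delta p=M\Delta\xi+o(\|\Delta\xi\|)$ as $(\xi',p')\to(\xi,p)$ in $\Gamma'$.*

*Proof.* Apply Lemma 2.1 to $\{(\xi,s,p):(\xi,p)\in\Gamma',\ s\in\mathbb R\}$. By Fubini's theorem, for almost every $\xi$ there is an $s$ with $(\xi,s)\notin N$. In (3) take $s'=s-\langle p,\Delta\xi\rangle$, so that $\alpha=0$. □

Pseudomonotonicity is unaffected by positive rescaling of the values of $T$, so a regularity theorem can only concern their directions. A *direction of $T$ at $x$* is a vector $v/\|v\|$ with $0\ne v\in T(x)$.

**Theorem 2.1.** *Let $T$ be a pseudomonotone operator on $\mathbb R^n$, $n\ge2$, and let $\Omega$ be the set of points at which $T$ has a direction. At almost every $x\in\Omega$ the direction $u$ is unique, and there is a linear map $M:u^\perp\to u^\perp$ such that*

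$$u'=u+M\big(h-\langle u,h\rangle u\big)+o\big(\|h\|+|\langle u,h\rangle|^{1/2}\big)\quad\text{as } h\to0, \tag{8}$$

*uniformly over the directions $u'$ of $T$ at $x+h$. If such an $x$ is interior to $\Omega$, then $\langle Mh,h\rangle\ge0$ for all $h\in u^\perp$.*

*Proof.* We first show that the directions are continuous almost everywhere. Take $w$ in a countable dense subset of the unit sphere and a rational $\varepsilon>0$. Let $E(w,\varepsilon)$ be the set of points having a direction at distance less than $\varepsilon$ from $w$. Almost every $x\in\Omega$ is a point of outer density one of each of these sets to which it belongs. Fix such an $x$ and a direction $u$ at $x$.

Suppose that $x_j\to x$ and that directions $u_j$ at $x_j$ converge to $u^*\ne u$. For $e=(u^*-u)/\|u^*-u\|$ we have $\gamma:=\langle u^*,e\rangle=-\langle u,e\rangle>0$. Choose $w$ and $\varepsilon$ with $\|u-w\|<\varepsilon<\gamma/4$, and put $r_j=\|x_j-x\|+1/j$. By density there are points

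$$z_j=x_j+r_je+o(r_j)\in E(w,\varepsilon).$$

Each $z_j$ has a direction $w_j$ with $\|w_j-u\|<\gamma/2$. For large $j$ we get $\langle u_j,z_j-x_j\rangle>0>\langle w_j,z_j-x_j\rangle$, contrary to pseudomonotonicity. Hence $u$ is unique, and all directions at $x'$ tend to $u$ as $x'\to x$.

After one of $2n$ orthogonal changes of coordinates, the last coordinate of $u$ is positive. In each of these coordinate systems write $x=(\xi,s)$. Let $\Gamma$ be the set of all $(\xi,s,p)$ such that $(p,1)$ is a positive multiple of an element of $T(\xi,s)$. For two points of $\Gamma$,

$$\langle(p,1),\Delta x\rangle=\beta-\tfrac12\langle\Delta p,\Delta\xi\rangle,\qquad \langle(p',1),\Delta x\rangle=\beta+\tfrac12\langle\Delta p,\Delta\xi\rangle .$$

The first number cannot be positive while the second is negative. Therefore

$$\langle\Delta p,\Delta\xi\rangle\ge-2|\beta| .$$

This gives $\|\Delta p\|^2\le\|\Delta p\|\,\|\Delta\xi+\Delta p\|+2|\beta|$, which implies (4) with $\Sigma=-I$.

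By Lemma 2.1 and the continuity just proved, for almost every $x$ the expansion (3) applies to all directions at nearby points. The direction is a smooth function of $p$, and $\alpha=\|(p,1)\|\langle u,h\rangle$. Terms linear in $\langle u,h\rangle$ are absorbed by the remainder, so (8) follows.

Finally, if $h\in u^\perp$ then $\langle u',h\rangle\ge0$ by pseudomonotonicity. At an interior point of $\Omega$, (8) then gives $\langle Mh,h\rangle\ge0$. □

# 3 STABILITY OF THE BILEVEL SOLUTION

Let $K\subset\mathbb R^n\times\mathbb R^m$ be nonempty, closed and convex, and let $X$ be the closure of its projection on $\mathbb R^n$. In this section and the next, $f:X\times X\to\mathbb R$ satisfies $f(x,x)=0$ and the following assumptions.

(A1) $f(\cdot,y)$ is upper semicontinuous for each $y\in X$.

(A2) $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in X$.

(A3) $f$ is pseudomonotone on $X$.

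For every closed convex $C\subset X$, the set $S(C,f)$ is then closed and convex. It is nonempty if $C$ is nonempty and bounded [3]. We write

$$S(\theta):=S(C(\theta),f),\qquad Z:=S(X,f),\qquad \Theta:=\{\theta:\ C(\theta)\text{ is nonempty and bounded}\}.$$

We call the points of $Z$ *unconstrained equilibria*; there may be none. For $\theta\in\Theta$, let $x(\theta)$ be the solution of (BO), that is, the projection of $x^g$ on $S(\theta)$.

We call $\theta$ *regular* for $K$ if

$$0\in\operatorname{int}\{w-\theta(y):(y,w)\in K\}.$$

We call $(\theta,x,\lambda)$ a *KKT triple*, and $\lambda\in\mathbb R^m$ a *multiplier*, if $x\in C(\theta)$ and

$$f(x,y)\ge\langle\lambda,w-\theta(y)\rangle\quad\forall(y,w)\in K. \tag{9}$$

In that case $x\in S(\theta)$. If $\lambda=0$, then $x\in Z$. Indeed, $f(x,\cdot)\ge0$ on the relative interior of $X$, and convexity extends this inequality to $X$.

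The first lemma collects standard facts.

**Lemma 3.1.**

a) *The regular parameters form an open set. Almost every $\theta$ with $C(\theta)\ne\emptyset$ is regular.*

b) *Let $\theta$ be regular, $x\in C(\theta)$, $e\in\mathbb R^n$ and $\eta\ge0$. If*

$$f(x,y)+\langle e,y-x\rangle\ge-\eta\quad\forall y\in C(\theta), \tag{10}$$

*then there is a $\lambda$ with*

$$f(x,y)+\langle e,y-x\rangle+\eta\ge\langle\lambda,w-\theta(y)\rangle\quad\forall(y,w)\in K. \tag{11}$$

c) *Let $\theta\in\Theta$ be regular. Then $\theta$ is interior to $\Theta$. Suppose that $(\theta_j,e_j,\eta_j)\to(\theta,0,0)$, that $x_j\in C(\theta_j)$, and that $(x_j,\lambda_j)$ satisfies (11) for $(\theta_j,e_j,\eta_j)$. Then the sequence $(x_j,\lambda_j)$ is bounded, and each of its cluster points forms a KKT triple with $\theta$.*

*Proof.* a) If $\theta$ is regular, there are $(y_i,w_i)\in K$, $i=0,\dots,m$, such that $0$ is interior to the convex hull of the vectors $w_i-\theta(y_i)$. This property persists near $\theta$.

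The set $\{\theta:C(\theta)\ne\emptyset\}$ is a countable union of closed sets. For fixed $A$, the values of $t$ that are feasible but not regular lie on the boundary of the convex set $\{w-Ay:(y,w)\in K\}$. This boundary is null, and Fubini's theorem applies.

b) The function

$$\psi(z)=\inf\{f(x,y)+\langle e,y-x\rangle:\ (y,w)\in K,\ w-\theta(y)=z\}$$

is convex. The origin is interior to its domain, and $-\eta\le\psi(0)\le0$. Any subgradient $\lambda$ of $\psi$ at $0$ satisfies (11).

c) Suppose that $\theta_j\to\theta=(A,t)$, $x_j\in C(\theta_j)$ and $\|x_j\|\to\infty$. Let $d$ be a cluster point of $x_j/\|x_j\|$. Then $(d,Ad)$ is a recession direction of $K$, so $C(\theta)$ is unbounded, a contradiction. Hence the feasible sets are uniformly bounded near $\theta$. By a), they are nonempty there.

By (A1), the numbers $f(x_j,y_i)$ are bounded above. Applying (11) to the points $(y_i,w_i)$ from a) shows that $\lambda_j$ is bounded. Finally, (A1) and the closedness of $K$ allow passage to the limit. □

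The next lemma is the link with Section 2.

**Lemma 3.2.** *There is a null set of parameters outside which every KKT triple $(\theta,x,\lambda)$ with $\lambda\ne0$ has the following properties. Here $(\theta',x',\lambda')$ ranges over the KKT triples with $\lambda'\neq0$, and $\delta=\theta'-\theta$.*

a) *There is a linear map $L$ such that, as $(\theta',x',\lambda'/\|\lambda'\|)\to(\theta,x,\lambda/\|\lambda\|)$,*

$$\Big(x'-x,\ \frac{\lambda'}{\|\lambda'\|}-\frac{\lambda}{\|\lambda\|}\Big)=L\delta+o\big(\|\delta\|+|\langle\lambda,\delta(x)\rangle|^{1/2}\big).$$

b) *If $f$ is monotone, there is a linear map $L'$ such that $(x'-x,\lambda'-\lambda)=L'\delta+o(\|\delta\|)$ as $(\theta',x',\lambda')\to(\theta,x,\lambda)$.*

*Proof.* Take any two KKT triples. Insert $(x',\theta'(x'))$ in (9) for the first, and $(x,\theta(x))$ in (9) for the second. This gives

$$f(x,x')\ge\langle\lambda,\delta(x')\rangle,\qquad f(x',x)\ge-\langle\lambda',\delta(x)\rangle. \tag{12}$$

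a) After one of $2m$ signed permutations of the coordinates of $\mathbb R^m$, we have $\lambda_m>0$. Fix such a coordinate system and an integer $R\ge1$. Consider all KKT triples with

$$\lambda_m>0,\qquad \lambda/\lambda_m=(\mu,1),\qquad \|\mu\|\le R,\qquad \|x\|\le R .$$

There are countably many such families. Every triple with $\lambda\ne0$ belongs to one of them with strict inequalities, so it suffices to treat one family.

Write $\theta(x)=(Bx+b,\ \langle c,x\rangle+s)\in\mathbb R^{m-1}\times\mathbb R$, and associate with each triple the point $q=(\xi,s,p)$ given by

$$\xi=(b,c,B),\qquad p=(\mu,x,\mu x^{T}).$$

Then $(\xi,s)$ is just $\theta$, and $\langle(\mu,1),\theta(x)\rangle=s+\langle p,\xi\rangle$. Consequently

$$\alpha=\langle(\mu,1),\delta(x)\rangle,\qquad 2\beta=\langle(\mu,1),\delta(x)\rangle+\langle(\mu',1),\delta(x')\rangle .$$

Put $a_1=\langle(\mu,1),\delta(x')\rangle$ and $a_2=\langle(\mu',1),\delta(x)\rangle$. By (12) and (A3), the inequalities $a_1>0>a_2$ cannot both hold. Hence

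$$a_1-a_2\le|a_1+a_2| .$$

Direct expansion gives

$$a_1+a_2=2\beta-\langle\Delta\mu,\Delta B\,\Delta x\rangle,$$

$$a_1-a_2=\langle\Delta c,\Delta x\rangle-\langle\Delta b,\Delta\mu\rangle+\langle\mu,\Delta B\,\Delta x\rangle-\langle\Delta\mu,\Delta B\,x\rangle .$$

With $r=\|(\Delta\mu,\Delta x)\|$ we deduce

$$\langle\Delta c,\Delta x\rangle-\langle\Delta b,\Delta\mu\rangle\le2|\beta|+4R\|\Delta B\|\,r. \tag{13}$$

Define the symmetric map $\Sigma(\mu,x,W)=(-\mu,x,0)$, and let

$$D:=\|\Delta\xi-\Sigma\Delta p\|=\|(\Delta b+\Delta\mu,\ \Delta c-\Delta x,\ \Delta B)\| .$$

We have the identity

$$r^2=\langle\Delta c,\Delta x\rangle-\langle\Delta b,\Delta\mu\rangle+\langle\Delta b+\Delta\mu,\Delta\mu\rangle-\langle\Delta c-\Delta x,\Delta x\rangle . \tag{14}$$

Together with (13), it gives $r^2\le2|\beta|+(1+4R)Dr$. Thus

$$r\le(1+4R)D+(2|\beta|)^{1/2}.$$

Since $\|\Delta p\|\le(1+2R)r$, condition (4) holds. Lemma 2.1 now proves a), because $\lambda/\|\lambda\|$ is a smooth function of $\mu$.

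b) Countably many small neighbourhoods cover $\mathbb R^n\times(\mathbb R^m\setminus\{0\})$, so we may work near a fixed pair $(x_0,\lambda_0)$. After a translation of $\mathbb R^n$ and an orthogonal transformation of $\mathbb R^m$, we have $x_0=0$ and $\lambda_0=(0,\dots,0,\gamma)$ with $\gamma>0$. These operations act on $\theta$ by an invertible linear map.

Consider the triples with $\|x\|\le\varepsilon$ and $\|\lambda-\lambda_0\|\le\varepsilon$, where $4\varepsilon(1+1/\gamma)=1$. Let $c$ be the last row of $A$ and $B$ the matrix of its other rows. Put $\xi=(t,\gamma c,B)$, $p=(\lambda,x,0)$ and $r=\|\Delta p\|$. By (12) and monotonicity,

$$\langle\lambda,\Delta A\,\Delta x\rangle\le\langle\Delta\lambda,\Delta A\,x+\Delta t\rangle .$$

Hence $\gamma\langle\Delta c,\Delta x\rangle-\langle\Delta t,\Delta\lambda\rangle\le2\varepsilon\|\Delta A\|r$.

Let $\Sigma(\lambda,x,W)=(-\lambda,x,0)$ and $D=\|\Delta\xi-\Sigma\Delta p\|$. The analogue of (14) gives $r\le D+2\varepsilon\|\Delta A\|$. Also $\|\Delta A\|\le(1+1/\gamma)(D+r)$. Therefore $r\le3D$, and Corollary 2.1 applies. □

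We can now prove the main theorem.

**Theorem 3.1.** *Assume (A1)–(A3) and fix $x^g\in\mathbb R^n$. Almost every $\theta\in\Theta$ is interior to $\Theta$ and has the following properties.*

a) *If $Z\cap C(\theta)=\emptyset$, then $S(\theta)$ is a single point $\bar x$. All multipliers at $(\theta,\bar x)$ are positive multiples of one unit vector $\bar\lambda$. There is a linear map $L$ such that*

$$\sup_{x'\in S(\theta+\delta)}\|x'-\bar x-L\delta\|=o\big(\|\delta\|+|\langle\bar\lambda,\delta(\bar x)\rangle|^{1/2}\big)\quad\text{as }\delta\to0. \tag{15}$$

*If $f$ is monotone, the remainder can be taken to be $o(\|\delta\|)$.*

b) *If $Z\cap C(\theta)\ne\emptyset$, then $S(\theta')=Z\cap C(\theta')$ for all $\theta'$ near $\theta$, and $x(\cdot)$ is differentiable at $\theta$.*

*In particular, at almost every $\theta\in\Theta$,*

$$\|x(\theta+\delta)-x(\theta)\|=o(\|\delta\|^{1/2}),$$

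*and $x(\cdot)$ is differentiable at $\theta$ along a hyperplane of perturbations. If $f$ is monotone, $x(\cdot)$ is differentiable almost everywhere in $\Theta$.*

*Proof.* Let $K_Z=K\cap(Z\times\mathbb R^m)$. By Lemma 3.1 a), we may assume that $\theta$ is regular for $K$, and also for $K_Z$ if $Z\cap C(\theta)\ne\emptyset$. We may also assume that $\theta$ lies outside the null set of Lemma 3.2. By Lemma 3.1 c), $\theta$ is interior to $\Theta$.

a) Take $\bar x\in S(\theta)$, and let $\Lambda$ be its set of multipliers. By Lemma 3.1, $\Lambda$ is nonempty and compact. It is convex, and $0\notin\Lambda$ because $\bar x\notin Z$. Its set of directions is therefore connected. Each direction is isolated, by Lemma 3.2 a) with $\delta=0$. So there is only one direction $\bar\lambda$.

Suppose that $x_j\in S(\theta)$ and $x_j\to\bar x$, and choose multipliers $\lambda_j$. By Lemma 3.1 c), their directions converge to $\bar\lambda$. Lemma 3.2 a) with $\delta=0$ gives $x_j=\bar x$ for large $j$. Thus $\bar x$ is isolated in the convex set $S(\theta)$, and $S(\theta)=\{\bar x\}$.

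For small $\delta$, every $x'\in S(\theta+\delta)$ has a multiplier $\lambda'$. By Lemma 3.1 c), the pairs $(x',\lambda')$ approach $\{\bar x\}\times\Lambda$ uniformly as $\delta\to0$. Lemma 3.2 a) now yields (15).

If $f$ is monotone, Lemma 3.2 b) shows that each point of $\Lambda$ is isolated. So $\Lambda$ is a singleton, and the same lemma gives the remainder $o(\|\delta\|)$.

b) Every $\theta'$ near $\theta$ is regular for $K_Z$, and hence for $K$. Let $x\in S(\theta')$ have the multiplier $\lambda$. For $(z,w)\in K_Z$ we have $f(z,x)\ge0$, so by (A3)

$$\langle\lambda,w-\theta'(z)\rangle\le f(x,z)\le0 .$$

The vectors $w-\theta'(z)$ fill a neighbourhood of $0$. Hence $\lambda=0$ and $x\in Z$. The inclusion $Z\cap C(\theta')\subset S(\theta')$ is obvious, so the two sets are equal.

It follows that, near $\theta$, the point $x(\theta')$ is the unique solution of the problem with the data $K_Z$ and

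$$f_0(x,y)=\langle x-x^g,y-x\rangle .$$

This bifunction is monotone and has exactly one unconstrained equilibrium $z_0$. Apply to $(K_Z,f_0)$ what has been proved so far, discarding one more null set. If $z_0\notin C(\theta)$, part a) shows that $x(\cdot)$ is differentiable at $\theta$. If $z_0\in C(\theta)$, the first assertion of b) shows that $x(\cdot)=z_0$ near $\theta$.

The final statements follow from a) and b). In case a) the hyperplane is $\{\delta:\langle\bar\lambda,\delta(\bar x)\rangle=0\}$. □

# 4 AN ERROR BOUND AND THE INEXACT PROXIMAL POINT METHOD

The Tikhonov and proximal subproblems of a pseudomonotone problem may have many solutions [6, 12]. The next theorem controls all of them. Its proof uses the fact that the square root in (15) involves only the value of $\delta$ at $\bar x$.

**Theorem 4.1.** *Assume (A1)–(A3). For almost every $\theta\in\Theta$ with $Z\cap C(\theta)=\emptyset$, there is a constant $\kappa=\kappa(\theta)$ with the following property. Whenever $x\in C(\theta)$, $e\in\mathbb R^n$ and $\eta\ge0$ satisfy (10), the unique solution $\bar x$ obeys*

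$$\|x-\bar x\|^2\le\kappa\big(\|e\|^2+\eta\big). \tag{16}$$

*Proof.* Let $\theta$ be regular and as in Theorem 3.1 a). Suppose that no such $\kappa$ exists. Then there is a sequence of triples $(x,e,\eta)$ satisfying (10) along which

$$\frac{\|x-\bar x\|^2}{\|e\|^2+\eta}\to\infty .$$

The denominators are positive because the solution is unique. We omit the index of the sequence.

Since $C(\theta)$ is bounded, $e\to0$ and $\eta\to0$. Choose $\lambda$ as in (11). By Lemma 3.1 c), $d:=x-\bar x\to0$, and eventually $\langle\lambda,\bar\lambda\rangle\ge\gamma$ for a fixed $\gamma>0$.

For a constant $\rho\in(0,1)$ define the affine maps

$$\ell(y)=\rho\big(\tfrac12\|d\|^2-\langle d,y-\bar x\rangle\big),\qquad \delta(y)=\ell(y)\bar\lambda .$$

Then $\|\delta\|=O(\rho\|d\|)$ and $\langle\bar\lambda,\delta(\bar x)\rangle=\frac12\rho\|d\|^2$. For late terms of the sequence, choose a KKT triple $(\theta+\delta,x',\lambda')$. By (15),

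$$\|x'-\bar x\|\le\kappa_0\rho^{1/2}\|d\|,$$

where $\kappa_0$ does not depend on $\rho$. Fix $\rho$ so that $\kappa_0\rho^{1/2}\le1/4$. Then

$$\ell(x)=-\tfrac12\rho\|d\|^2<0,\qquad \ell(x')\ge\tfrac14\rho\|d\|^2 .$$

Moreover, $\langle\lambda',\bar\lambda\rangle>0$ eventually, by Lemma 3.1 c).

Apply (9) for $(\theta+\delta,x',\lambda')$ at the point $(x,\theta(x))\in K$. It gives

$$f(x',x)\ge-\ell(x)\langle\lambda',\bar\lambda\rangle>0,$$

so $f(x,x')\le0$ by (A3). Next apply (11) at the point $(x',\theta(x')+\delta(x'))\in K$. We obtain

$$\tfrac14\gamma\rho\|d\|^2\le\langle\lambda,\delta(x')\rangle\le f(x,x')+\langle e,x'-x\rangle+\eta\le2\|e\|\,\|d\|+\eta .$$

This bounds $\|d\|^2/(\|e\|^2+\eta)$, a contradiction. □

An *inexact proximal trajectory*, in the sense of [6], is a sequence $x^j\in C(\theta)$ such that

$$f(x^j,y)+c_j\langle x^j-x^{j-1},y-x^j\rangle\ge-\eta_j\quad\forall y\in C(\theta), \tag{17}$$

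where $c_j>0$ and $\eta_j\ge0$. The passage from an error bound to a rate follows Rockafellar [17].

**Corollary 4.1.** *Let $\theta$ and $\kappa$ be as in Theorem 4.1. Every inexact proximal trajectory satisfies*

$$\|x^j-\bar x\|^2\le\frac{\kappa c_j^2}{1+\kappa c_j^2}\,\|x^{j-1}-\bar x\|^2+\frac{\kappa(1+2c_j)}{1+\kappa c_j^2}\,\eta_j . \tag{18}$$

*Suppose that $\{c_j\}$ is bounded. Then every trajectory with $\eta_j\to0$ converges to $\bar x$. The convergence is R-linear if $\eta_j$ decreases geometrically, and Q-linear if $\eta_j\equiv0$. It is superlinear if $\eta_j\equiv0$ and $c_j\to0$.*

*Proof.* Take $y=\bar x$ in (17). Since $f(x^j,\bar x)\le0$, we get, as in [6, Lemma 2.1],

$$\|x^j-x^{j-1}\|^2\le\|x^{j-1}-\bar x\|^2-\|x^j-\bar x\|^2+2\eta_j/c_j .$$

Substitute this in (16) with $e=c_j(x^j-x^{j-1})$ and $\eta=\eta_j$. This gives (18), from which the other assertions follow. □

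**Remark 4.1.** For the same $\theta$, taking $e=\varepsilon(x-x^g)$ in (16) shows that all solutions of the Tikhonov subproblem with parameter $\varepsilon$ lie within $O(\varepsilon)$ of $\bar x$.

The condition $Z\cap C(\theta)=\emptyset$ cannot be omitted from Theorem 4.1. For $f(x,y)=y^4-x^4$ on $\mathbb R$, the bound (16) fails on every compact interval containing $0$ in its interior.

# 5 SHARPNESS

We first show that the linear part of $\theta$ is needed in Theorem 3.1. The example satisfies the hypotheses of [6, Section 5], including those of its Lemma 5.1.

**Proposition 5.1.** *There is a convex function $\varphi:\mathbb R^2\to\mathbb R$ with Lipschitz gradient that has the following property. Let $f(x,y)=\varphi(y)-\varphi(x)$ and $C(t)=\{t\}\times[-1,1]$. Then there is a set of full measure in $(-3,3)$, containing $0$, at each point of which every selection of $t\mapsto S(C(t),f)$ is discontinuous.*

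*Proof.* Choose nonempty closed nowhere dense sets $E_j\subset\mathbb R$, $j\ge1$, whose union $E$ contains $0$ and has a null complement. By Baire's theorem, $G=\mathbb R\setminus E$ is dense. The function

$$g(\tau)=\sum_{j\ge1}4^{-j}\sin\frac1{\operatorname{dist}(\tau,E_j)},\qquad\tau\in G,$$

is continuous on $G$, and $|g|\le1/3$.

Let $\tau_0\in E$, and let $j$ be the first index with $\tau_0\in E_j$. The terms with smaller indices are continuous at $\tau_0$. In each neighbourhood of $\tau_0$, the $j$th sine takes values on $G$ arbitrarily close to both $1$ and $-1$. The remaining terms have a sum of modulus at most $4^{-j}/3$. Hence $g$ has no limit at $\tau_0$.

Let $P$ be the closed convex hull of $\{(\tau,g(\tau),\tau^2):\tau\in G\cap[-1,1]\}$, and put

$$\varphi(x)=\min_{z\in P}\Big\{z_3+\tfrac12(z_1-x_1)^2+\tfrac12(z_2-x_2)^2\Big\}.$$

This is the Moreau envelope of a closed proper convex function. So it is convex and has a Lipschitz gradient.

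On $P$ we have $z_3\ge z_1^2$. If $\tau\in G\cap(-1,1)$, the only point of $P$ with $z_1=\tau$ and $z_3=\tau^2$ is $(\tau,g(\tau),\tau^2)$. Indeed, $P$ is the convex hull of the closure of its generators. On that closure, the affine function $z_3-2\tau z_1+\tau^2$ equals $(z_1-\tau)^2$, and $g$ is continuous at $\tau$.

The function $z_1^2+\frac12(z_1-t)^2$ has the unique minimizer $z_1=t/3$. Therefore

$$S(C(t),f)=\{(t,g(t/3))\}\quad\text{whenever } t/3\in G\cap(-1,1).$$

Consequently no selection is continuous at a point of $3E\cap(-3,3)$. □

The second example shows that no modulus smaller than $o(h^{1/2})$ is valid in Theorems 2.1 and 3.1. In particular, Mignot's theorem does not extend to pseudomonotone operators without change.

**Proposition 5.2.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(h)=o(h^{1/2})$ as $h\to0$. There is a continuous, nowhere vanishing, pseudomonotone map $F:\mathbb R^2\to\mathbb R^2$ with the following properties.*

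a) *At no point are the increments of $F/\|F\|$ of order $O(\omega(\|h\|))$.*

b) *Let $f(x,y)=\langle F(x),y-x\rangle$ and $K=\{(x,w):|x_1|\le2,\ w=x_2\}$. For every $\theta=(A_1,A_2,t)$ with $|A_1|,|A_2|<1/2$, the solution is unique and*

$$\limsup_{\delta\to0}\frac{\|x(\theta+\delta)-x(\theta)\|}{\omega(\|\delta\|)}=\infty .$$

*Proof.* Put $\varepsilon_j=2^{-j-1}$ and $r_0=1$. For $j\ge1$ choose $r_j>0$ such that

$$r_j\le\varepsilon_jr_{j-1}/8,\qquad \omega(8r_j^2)\le\varepsilon_jr_j/j .$$

Define

$$H(z,\sigma)=\sigma+\frac{z^2}2+\sum_{j\ge1}\varepsilon_jr_j^2\sin\Big(\frac z{r_j}+\frac\sigma{r_j^2}\Big).$$

Since $\sum_j\varepsilon_j=1/2$, both $H_\sigma$ and $H_{zz}$ take values in $[1/2,3/2]$, and $|H_z-z|\le1/2$. The equation $x_2=H(x_1,\sigma)$ therefore defines a continuous function $\sigma(x)$. Set

$$F(x)=\big(H_z(x_1,\sigma(x)),\,-1\big).$$

Write $\sigma=\sigma(x)$ and $\sigma'=\sigma(x')$. By strict convexity in $z$,

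$$\langle F(x),x'-x\rangle\le H(x_1',\sigma)-H(x_1',\sigma'), \tag{19}$$

with strict inequality if $x_1\ne x_1'$. So $\langle F(x),x'-x\rangle\ge0$ implies $\sigma\ge\sigma'$, while $\langle F(x'),x-x'\rangle>0$ implies $\sigma'>\sigma$. These cannot both occur, and $F$ is pseudomonotone. The strict form of (19) also shows that (EP) has at most one solution on any convex set.

Fix $(z_0,\sigma_0)$ and $j$. There is a $\sigma_j$ with $|\sigma_j-\sigma_0|\le\pi r_j^2$ at which the $j$th term of the series for $H_z(z_0,\cdot)$ differs from its value at $\sigma_0$ by at least $\varepsilon_jr_j$. The earlier terms change in total by at most $\pi r_j^2/(2r_{j-1})\le\pi\varepsilon_jr_j/16$. The later terms change by at most $r_{j+1}\le\varepsilon_jr_j/16$. Hence

$$|H_z(z_0,\sigma_j)-H_z(z_0,\sigma_0)|\ge\varepsilon_jr_j/2\ge\tfrac j2\,\omega(8r_j^2). \tag{20}$$

The corresponding points $(z_0,H(z_0,\sigma_j))$ and $(z_0,H(z_0,\sigma_0))$ are at distance at most $8r_j^2$. Since the second component of $F$ is constant, (20) proves a).

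For b), the set $C(\theta)$ is the segment $x_2=cx_1+s$, $|x_1|\le2$, where

$$c=\frac{A_1}{1-A_2}\in(-1,1),\qquad s=\frac t{1-A_2}.$$

Keep $A$ fixed. Let $z(\sigma)$ be the solution of $H_z(z,\sigma)=c$; then $|z(\sigma)|<2$. The function

$$s(\sigma)=\min_z\{H(z,\sigma)-cz\}$$

is a bijection of $\mathbb R$ whose difference quotients lie in $[1/2,3/2]$. The point $(z(\sigma),H(z(\sigma),\sigma))$ lies on the segment with $s=s(\sigma)$. There $F=(c,-1)$ is orthogonal to the segment, so this point is the solution.

Let $\sigma_0$ correspond to the given $t$, and let $z_0=z(\sigma_0)$. Passing from $\sigma_0$ to $\sigma_j$ changes $t$ by a nonzero amount of modulus at most $\frac94\pi r_j^2\le8r_j^2$. On the other hand, $H_z(z(\sigma_j),\sigma_j)=c=H_z(z_0,\sigma_0)$. Together with (20), this gives

$$\tfrac32|z(\sigma_j)-z_0|\ge|H_z(z_0,\sigma_j)-H_z(z_0,\sigma_0)|\ge\tfrac j2\,\omega(8r_j^2).$$

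Letting $j\to\infty$ proves b). □

**Conclusion.** In finite dimensions, under (A1)–(A3) and for nonempty bounded feasible sets, the bilevel selection of [6] is stable at almost every affine perturbation of the constraints. It can be discontinuous at almost every constant perturbation in an interval. Its optimal pointwise modulus is $o(h^{1/2})$ for pseudomonotone bifunctions, while for monotone ones it is differentiable almost everywhere. For almost all such data with no feasible unconstrained equilibrium, the exact proximal point method with bounded parameters converges linearly, however its subproblem solutions are chosen. The constants depend on the data, and the arguments do not cover infinite-dimensional Hilbert spaces.
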